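# The Price of Truthfulness in Multi-Parameter Bandit Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study pay-per-click bandit auctions in which an advertiser may own several ads and has a private value for each. We determine which logarithmic exploration rates are compatible with exact truthfulness. A continuous profile of rates is attainable if and only if it dominates the Lai–Robbins rates and is cyclically monotone. It follows that no truthful mechanism is asymptotically optimal in the sense of Lai and Robbins. Near a tie between two ads whose larger bid is a fraction $\beta$ of the bid cap, the regret grows by a factor $1/\beta^2$, and this factor is sharp. Without a cap, logarithmic regret is impossible. The worst-case rate is unaffected: we give a truthful rule with regret $O(\sqrt{mT}+m\log T)$ for $m$ ads and $T$ rounds.

## 1 Introduction

A platform that sells clicks must learn the click-through rates (CTRs) of the ads while it shows them. If the value of a click were public, this would be a stochastic multi-armed bandit. Its minimax regret would be $\Theta(\sqrt{mT})$ (Auer et al., 2002; Audibert and Bubeck, 2009), and its optimal regret on a fixed instance would be an explicit multiple of $\log T$ (Lai and Robbins, 1985). But the values are private, so the platform must also make it optimal to report them. We ask whether this requirement changes the two benchmarks.

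The difficulty depends on ownership. If each advertiser has one ad, her expected number of clicks need only increase with her bid. If she has several, her vector of expected clicks must be the gradient of a convex function of her bids. This is a system of equalities, and it must hold for every value of the unknown CTRs.

**Related literature.** Babaioff, Sharma and Slivkins (2014) and Devanur and Kakade (2009) introduced truthful bandits with one ad per advertiser. Babaioff, Kleinberg and Slivkins (2015) showed that index policies such as UCB1 yield truthful randomized mechanisms in that setting. Later work covers several slots (Gatti et al., 2015) and adversarial clicks (arXiv:2612.32604).

The closest work is Babaioff, Kleinberg and Slivkins (2013), who introduced the multi-parameter problem. They proved that truthfulness for every realization of the clicks essentially forces the allocation to ignore the bids. For truthfulness in expectation over clicks, they gave a rule that beats random allocation but has linear regret.

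Dughmi et al. (2017) obtained exact incentive guarantees from samples through Bernoulli factories. Their number of samples is unbounded, and sampling does not affect the agents. Here the horizon is fixed and every sample is part of the allocation.

**Contributions.** **1)** We characterize the continuous profiles of logarithmic exploration rates that truthful rules can attain (Theorem 1). **2)** We deduce that the Lai–Robbins constant is unattainable. We find the sharp replacement near ties for any number of ads, and at every instance for two ads when the slot is almost always filled (Corollary 1). **3)** We give a truthful rule whose regret is minimax optimal up to a universal constant once $T\ge m\log^2T$ (Theorem 2).

## 2 Preliminaries

**The setting.** There are $m\ge2$ ads. An *allocation rule* receives the horizon $T$ and per-click bids $b$. In each round it shows one ad and observes whether it is clicked, or it skips the round.

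**Assumption 1 (Clicks).** Each impression of ad $j$ is clicked independently with unknown probability $\mu_j\in[0,1]$.

**Assumption 2 (Bid cap).** Values and bids lie in $[0,1]^m$.

Let $w_j=b_j\mu_j$, and let $N_j=N_j(b,\mu)$ be the expected number of impressions of ad $j$. The regret is $R(T)=T\max_jw_j-\langle w,N\rangle$.

A vector field is *cyclically monotone* if it is a selection of subgradients of a convex function. This is equivalent to a family of linear inequalities over finite cycles (Rockafellar, 1970), so it is preserved by pointwise limits.

**Definition 1.** A rule is *truthful* if, for every $\mu\in[0,1]^m$, the expected clicks $(\mu_jN_j)_j$ are cyclically monotone in $b$.

For positive CTRs this says that $N$ is cyclically monotone in $w$ at fixed $\mu$. The condition is necessary for truthful payments to exist when one advertiser owns all the ads (Rochet, 1987). It implies the corresponding condition for every other ownership pattern.

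**Notations.** We write $L=\log T$, $e_j$ for the standard basis, $\mathbf 1=\sum_je_j$, and $\mathrm{kl}$ for the Bernoulli divergence. Unmarked norms are supremum norms.

An instance $(b,\mu)$ is *regular* if $\mu\in(0,1)^m$ and $w$ has a unique largest coordinate $i$. We then set $\Delta_j=w_i-w_j$ and also denote the instance by $(w,\mu)$. The compact sets
$$Q_\delta=\{(b,\mu):\ \mu\in[2\delta,1-2\delta]^m,\ \min_{j\ne i}\Delta_j\ge\delta\}$$
exhaust the regular instances as $\delta\to0$.

For $0<p<1$, $\beta\ge0$ and $x>\beta p$, let $\lambda(p,\beta,x)=1/\mathrm{kl}(p,x/\beta)$ if $x<\beta$, and $0$ otherwise. This function is continuous. The Lai–Robbins rates and constant are
$$\ell_j=\lambda(\mu_j,b_j,w_i)=\frac1{\mathrm{kl}\big(\mu_j,\ \mu_j(1+\Delta_j/w_j)\big)},\qquad c_{\rm LR}=\sum_{j\ne i}\Delta_j\ell_j. \tag{1}$$
Here $1/\mathrm{kl}(p,q)$ means $0$ when $q\ge1$.

**Technical tools.** Payments are supplied by the following result.

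**Proposition 1** (Babaioff, Kleinberg and Slivkins, 2013, Thm. 3.1). *Fix a truthful rule, an ownership pattern and $\alpha\in(0,1)$. There is a mechanism that runs the rule once, computes payments from observed data, is truthful in expectation for every $\mu$, and is individually rational in every realization. Its allocation agrees with that of the rule with probability at least $1-m\alpha$.*

Taking $\alpha=1/(mT)$ changes the regret by at most one, so we only discuss allocation rules.

A sequence of rules, one for each $T$, is *consistent* if $R(T)=o(T^a)$ for every $a>0$ at every regular instance.

**Proposition 2** (Lai and Robbins, 1985). *Consistent rules satisfy $\liminf_TN_j/L\ge\ell_j$ at every regular instance, for all $j\ne i$.*

For rules that know $T$, this follows from the inequality
$$N_j(b,\mu)\,\mathrm{kl}(\mu_j,\mu'_j)\ge\mathrm{kl}\big(N_j(b,\mu)/T,\ N_j(b,\mu')/T\big)$$
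of Garivier, Ménard and Stoltz (2019), where $\mu'$ raises $\mu_j$ just above $w_i/b_j$. The bid cap is not used.

**Proposition 3** (Grace–Walsh–Szegő; see Rahman and Schmeisser, 2002). *Let $\kappa$ be a symmetric polynomial that is affine in each variable. If $z_1,\dots,z_K$ lie in the closed unit disc, then $\kappa(z_1,\dots,z_K)=\kappa(z,\dots,z)$ for some $z$ in that disc.*

We also use the fact that a finite-valued maximum of affine functions is convex, with gradient almost everywhere equal to the slope of a maximizer. See Abeille and Lazaric (2017) for this identity for linear and penalized linear objectives.

## 3 The Allocation Rule

The rule takes as input the exploration rates that it should attain.

**Definition 2.** A *profile* is a continuous map $g$ from regular instances to $\mathbb R^m$, with $g_j\ge0$ for $j\ne i$ and $\sum_jg_j\le0$. A sequence of rules *attains* $g$ if
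$$(N-Te_i)/L\to g\qquad\text{at every regular instance.}$$
The profile is *admissible* if:

- **(a)** $g_j\ge\ell_j$ for all $j\ne i$;
- **(b)** for every $\mu$ and $i$, the field $g(\cdot,\mu)$ is cyclically monotone on the set of $w$ whose unique best ad is $i$.

Thus ad $j\ne i$ is shown about $g_jL$ times, about $-\sum_jg_jL$ rounds are skipped, and $R(T)/L\to-\langle w,g\rangle$.

**Readings.** Keeping each click on ad $j$ with probability $b_j$ produces Bernoulli$(w_j)$ bits. We convert these bits into observations that behave like $w_j$ plus noise independent of $w_j$.

Let $s=\lceil3\log_2T\rceil$ and $K=2s$. For a table $y$ with $m$ rows, $y+v$ denotes the table with $v_j$ added to row $j$. Let $Z$ be a table of independent entries, each five times the mean of $s$ independent variables of density $1/(\pi\cosh x)$.

**Lemma 1.** *There is a randomized map from $K$ bits to a* reading *$(Y,\rho)$, where $Y$ has a density and $|\rho|\le T^{-6}$, with the following properties. Let $m\le T$ and $M\le T/K$. Form an $m\times M$ table of independent readings, using Bernoulli$(w_j)$ bits in row $j$.*

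1. *The law of the table $Y$ is within total variation $T^{-5}$ of the law of $Z+w$.*
2. *Let $F$ be a Lipschitz function of the table with partial derivatives in $[0,T]$, such that $v\mapsto F(y+v)$ is convex for every $y$. Then $\Phi(w)=\mathbb E_wF(Y)+\|w\|_2^2/(4m)$ is a convex polynomial on $[0,1]^m$, and*
$$\partial_j\Phi(w)=\mathbb E_w\sum_{r=1}^M(1-\rho_{jr})\,\partial_{jr}F(Y)+\frac{w_j}{2m}. \tag{2}$$

The proof is in Appendix A. Approximate conversions between distributions appear in average-case reductions (Brennan, Bresler and Huleihel, 2018). We need the exact identity (2) as well.

Fix an admissible profile $g$ and $\varepsilon,\delta\in(0,1/20)$. Put $M=\lceil L^2\rceil$ and $n=(K+1)M$.

**The target.** For $\nu\in[\delta,1-\delta]^m$, let
$$S_i(\nu)=\{u:\ 0\le u\le\nu,\ u_i-u_j\ge\delta/2\text{ for all }j\ne i\}.$$
Let $\psi_i(u;\nu)$ be the line integral of $g(\cdot,\nu)$ from $(\delta/2)e_i$ to $u$. By (b) and continuity, $\psi_i(\cdot;\nu)$ is convex with gradient $g(\cdot,\nu)$. Extend it to all $v\in\mathbb R^m$ by
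$$\Psi_i(v;\nu)=\max_{u\in S_i(\nu)}\big\{\psi_i(u;\nu)+\langle g(u,\nu),v-u\rangle\big\}. \tag{3}$$
For other $\nu\in[0,1]^m$, define $\Psi_i$ by first clipping $\nu$ to $[\delta,1-\delta]^m$. Now set
$$D_i(v)=\sum_k(v_k-v_i),$$
$$h_i(v;\nu)=\max_{j\ne i}(v_j-v_i)+\frac\delta mD_i(v)+4\delta+2\cdot\mathbb 1\{\nu\notin[6\delta,1-6\delta]^m\},$$
$$P(v;\nu)=\max_i\big\{Tv_i+L\Psi_i(v;\nu)+5\varepsilon LD_i(v)+L^4h_i(v;\nu)_+\big\}. \tag{4}$$
The function $P$ is convex in $v$.

**The audit.** Show each ad $n$ times. Use $M$ impressions to compute its click frequency $\nu_j$. Use the rest to produce $M$ readings, with mean $V_j$. Output $A=\nabla_vP(V;\nu)$ and a maximizing index $I$ in (4).

**The test.** Show each ad $\lceil\varepsilon L\rceil$ times, and let $\bar\mu$ be the click frequencies. The test *fails* if $(b,\bar\mu)\notin Q_\delta$.

Otherwise let $\hat\imath$ be the best ad of $(b,\bar\mu)$. Show it $M$ more times, and show each other ad $\lceil(\ell_j(b,\bar\mu)+\varepsilon)L\rceil$ more times. The test *accepts $\hat\imath$* if all the new frequencies are within $\zeta$ of $\bar\mu$, and fails otherwise. The constant $\zeta$ is fixed in Section 5. Lattimore and Szepesvári (2017) use a similar estimate-then-verify scheme to attain asymptotic lower bounds.

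Let $B$ count the impressions used by the test. After a test and an audit, call $U\in\mathbb R^m$ *feasible* if $U\ge B+n\mathbf 1$ and $\sum_jU_j\le T$. To *aim at* a feasible $U$ is to randomize the remaining rounds so that the expected totals equal $U$.

> **Figure 1: the preliminary rule.**
>
> 1. Run the test.
> 2. If it fails, run the audit and aim at $A$. If $A$ is infeasible, show ad $I$ until the end.
> 3. If it accepts $\hat\imath$, put $C=B+(T-\sum_jB_j)e_{\hat\imath}$.
>    - With probability $1-1/n$, show ad $\hat\imath$ until the end, so that the totals are $C$.
>    - With probability $1/n$, run the audit and aim at $C+n(A-C)$. If this is infeasible, show ad $\hat\imath$ until the end.

The final rule mixes Figure 1 with a repair procedure of probability $O(1/T)$, given in Step 3 of the proof.

## 4 Sketch of the proof

**Why truthfulness has a price.** Take two ads and no skipped rounds. If $N=\nabla\Phi$ and $N_1+N_2=T$, then $N$ is unchanged when the same amount is added to $w_1$ and $w_2$. Raising the bids in this way keeps the gap but magnifies the noise, so it increases the Lai–Robbins rate. A truthful rule must therefore explore at low bids as much as at the highest bids with the same gap.

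**Why there is no other obstacle.** The expected audit output is essentially the gradient of a smoothed convex function. The four terms in (4) have separate roles:

- The first selects the best ad.
- The second supplies the prescribed exploration.
- The third leaves a margin above the cost of the test.
- The fourth pays for the audit on instances where the test may fail.

An audit is too expensive to run every time. Figure 1 usually avoids it and compensates by importance weighting, as in randomized debiasing (Rhee and Glynn, 2015). The compensation is occasionally infeasible, which leaves an error of $O(1)$ impressions. This error is a low-degree polynomial in $\mu$, so a rare additional experiment can estimate it without bias and cancel it.

## 5 Formal Proof

**Theorem 1.** *A profile is attained by a sequence of truthful rules if and only if it is admissible.*

At a given gap $\Delta_j$, the largest value of $w_j$ allowed by the caps on ads $i$ and $j$ is $\bar w_j=\min\{\mu_j,\mu_i-\Delta_j\}$. Define
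$$\bar\ell_j=\frac1{\mathrm{kl}\big(\mu_j,\ \mu_j(1+\Delta_j/\bar w_j)\big)},\qquad \bar c=\sum_{j\ne i}\Delta_j\bar\ell_j.$$

**Corollary 1.** *There are truthful rules that skip $o(L)$ rounds in expectation and satisfy $R(T)/L\to\bar c$ at every regular instance. Conversely, every consistent sequence of truthful rules satisfies the following.*

1. *At every regular instance with $\|b\|<1$ and $c_{\rm LR}>0$, we have $\liminf_TR(T)/L>c_{\rm LR}$.*
2. *If $m=2$, then $\liminf_TR(T)/L\ge\bar c$ at every regular instance where $o(L)$ rounds are skipped in expectation.*
3. *Let $\mu\in(0,1)^m$, and let $b$ be bids at which exactly two ads $i,j$ share the largest value, which is positive. On the instances obtained by lowering the bid of ad $j$ to create a gap $\Delta$,*
$$\limsup_{\Delta\downarrow0}\ \limsup_{T\to\infty}\ \frac{R(T)}{c_{\rm LR}\log T}\ \ge\ \frac1{\max(b_i,b_j)^2}\ =\ \lim_{\Delta\downarrow0}\frac{\bar c}{c_{\rm LR}}.$$
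4. *If Assumption 2 is dropped and bids range over $[0,\infty)^m$, then $R(T)/L\to\infty$ at every regular instance.*

These lower bounds do not assume that the rules attain a profile. For example, take $\mu=(1/2,1/2)$ and $b=(0.10,0.09)$. Lai–Robbins requires about $161\log T$ impressions of the second ad. A consistent truthful rule that fills the slot needs about $19{,}600\log T$.

**Necessity.** Rules that attain a profile are consistent, so Proposition 2 gives (a). For each $\mu$ and $i$, the field $(N-Te_i)/L$ is cyclically monotone in $w$. Its limit therefore satisfies (b).

**Sufficiency.** We use two lemmas proved in Appendix B.

**Lemma 2.** *For all sufficiently small $\zeta$, the following holds. Let $(w,\mu)\in Q_{\delta/2}$ have best ad $i$, let $\nu\in[\delta,1-\delta]^m$, and suppose $\|v-w\|,\|\nu-\mu\|\le\zeta$. Then every maximizer $u$ in (3) satisfies $\|g(u,\nu)-g(w,\mu)\|\le\varepsilon$.*

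**Lemma 3.** *Let $p$ be a polynomial on $[0,1]^m$ of degree at most $d$ in each variable. From $md^4$ impressions of each ad, one can form an unbiased estimator of $p(\mu)$ of absolute value at most $2\|p\|$.*

Choose $\zeta\le\delta/10$ small enough for Lemma 2. By uniform continuity we may also require
$$\lambda(\bar\mu_j+\zeta,\ b_j,\ b_{\hat\imath}\bar\mu_{\hat\imath}-3\zeta)\le\ell_j(b,\bar\mu)+\varepsilon,\qquad \ell_j(b,\bar\mu)\le\ell_j(b,\mu)+\varepsilon \tag{5}$$
whenever $(b,\bar\mu)\in Q_\delta$, $j\ne\hat\imath$ and $\|\mu-\bar\mu\|\le\zeta$.

Below, $T$ is large. Constants may depend on $m,g,\varepsilon,\delta$, but they are uniform over **all** instances in $[0,1]^{2m}$. An event is *rare* if it has probability $O(T^{-c})$ for such a constant $c>0$. For the analysis we draw the audit independently of the test, whether or not it is run.

**Step 1 (The audit and the test).** The slopes in (4) show that, almost surely,
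$$A\ge0,\qquad\sum_jA_j\le T,\qquad A=Te_I+O(L^4). \tag{6}$$
Call the audit *accurate* if $\|V-w\|,\|\nu-\mu\|\le\zeta/4$. The noise density has exponential tails. Lemma 1 and Chernoff bounds therefore show that the audit is inaccurate with probability $O(T^{-2})$. An accurate audit has four properties.

- **(A1)** If $w_k>w_j+\zeta$ for all $j\ne k$, then $I=k$. Indeed, the first terms of the branches in (4) differ by at least $T\zeta/2$, and the other terms are $O(L^4)$.
- **(A2)** Outside $Q_{2\delta}$, we have $A_j\ge\delta L^4/m$ for every $j$. Either the top two values of $w$ differ by less than $2\delta$, or the indicator in $h_I$ equals one. In both cases $h_I(V;\nu)>0$, which gives the claim for $j\ne I$. For $j=I$, use (6).
- **(A3)** On $Q_{\delta/2}$, we have $I=i$ and $A_j\ge(g_j+4\varepsilon)L$ for $j\ne i$. This follows from (A1) and Lemma 2.
- **(A4)** On $Q_{5\delta}$, we have $h_i(V;\nu)<0$. Hence $\|A-Te_i-Lg\|\le5m\varepsilon L$.

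The test has three properties.

- **(T1)** On $Q_{2\delta}$, failure is rare. By Hoeffding's inequality, outside a rare event all frequencies are within $\zeta/2$ of $\mu$, and then the test accepts.
- **(T2)** Outside a rare event, acceptance implies that $(b,\mu)\in Q_{\delta/2}$, that $\hat\imath=i$, and that $B_j\le(\ell_j+3\varepsilon)L+2$ for $j\ne i$. This follows from $\|\bar\mu-\mu\|\le\zeta/2$ and (5).
- **(T3)** The probability of accepting an ad $\hat\imath$ such that $w_{\hat\imath}\le w_j+\zeta$ for some $j\ne\hat\imath$ is $O(1/T)$.

To prove (T3), condition on $\bar\mu$ and fix such a $j$. If $|\mu_{\hat\imath}-\bar\mu_{\hat\imath}|>2\zeta$, acceptance has probability at most $2e^{-2\zeta^2M}=O(1/T)$. Otherwise
$$b_j\mu_j\ \ge\ x:=b_{\hat\imath}\bar\mu_{\hat\imath}-3\zeta\ >\ b_j(\bar\mu_j+\zeta).$$
If $x\ge b_j$, then $\mu_j=1$ and the test cannot accept. If $x<b_j$, the Chernoff bound and (5) bound the acceptance probability by
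$$\exp\big\{-(\ell_j(b,\bar\mu)+\varepsilon)L\ \mathrm{kl}(\bar\mu_j+\zeta,\ x/b_j)\big\}\le1/T.$$

**Step 2 (Uniform approximation).** Let $N^0$ be the expected allocation of Figure 1. We claim that
$$\|N^0-\mathbb EA\|=O(1). \tag{7}$$

Condition on the test and the audit. If the aim is feasible, the expected totals equal $A$. In the accepting case this is the identity
$$(1-1/n)\,C+(1/n)\big(C+n(A-C)\big)=A.$$

We next show that infeasibility is rare. Suppose the test fails. On $Q_{2\delta}$ this is itself rare by (T1). Outside $Q_{2\delta}$, an accurate audit gives a feasible aim by (A2), since $B_j+n=O(L^3)$.

Suppose instead that the test accepts, and put $U=C+n(A-C)$. Outside a rare event, (T2), (A3) and condition (a) give $I=\hat\imath=i$ and
$$A_j-B_j\ge\varepsilon L-2\ge1\qquad(j\ne i).$$
Hence $U_j\ge B_j+n$ for $j\ne i$. By (6), we also have $U_i=T-O(nL^4)\ge B_i+n$ and $\sum_jU_j\le T$. So $U$ is feasible.

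When the aim is infeasible, (6) shows that the expected totals differ from $A$ by $O(L^4)$, unless the test accepted an ad $\hat\imath\ne I$. That event has probability $O(1/T)$ by (T3) and (A1), and the difference is then at most $T$. The total error is $O(L^4T^{-c})+O(1)$, which proves (7).

**Step 3 (Exact truthfulness).** For each value of $\nu$, apply Lemma 1 to $F(y)=P(\text{row means of }y;\nu)$. This gives a convex polynomial $\Phi_\nu(w)$. The law of $\nu$ depends only on $\mu$, so
$$\Phi(w;\mu)=\mathbb E_\mu\Phi_\nu(w)$$
is convex in $w$ for each fixed $\mu$. Let $G(b,\mu)=\nabla_w\Phi(w;\mu)$. By (2) and the bound on $\rho$, we have $G=\mathbb EA+O(1)$.

For fixed $b$, both $G$ and $N^0$ are polynomials in $\mu$ of degree at most $d=O(L^3)$ in each variable, because they depend on only that many clicks. By (7), the error $p=G-N^0$ is bounded by a constant $\eta>0$ that does not depend on the instance.

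Put $T'=T-m^2d^4$ and $\theta=4m\eta/T'$. The final rule runs Figure 1 with probability $1-\theta$. Otherwise it shows each ad $md^4$ times and forms the estimators $\hat p_j$ of Lemma 3. It then gives all the remaining rounds to ad $j$ with probability
$$\frac1{2m}+\frac{(1-\theta)\hat p_j}{\theta T'}\in[0,1/m],$$
and skips them with the leftover probability. Its expected allocation is exactly
$$N=(1-\theta)\,G+\theta\Big(md^4+\frac{T'}{2m}\Big)\mathbf 1.$$
This is the gradient in $w$ of a convex function. By the chain rule, the expected clicks are the gradient of a convex function of $b$, so the rule is truthful.

Since $\theta T=O(1)$, property (A4) gives
$$\|N-Te_i-Lg\|\le5m\varepsilon L+O(1)\qquad\text{on }Q_{5\delta}.$$
Letting $\varepsilon=\delta\to0$ sufficiently slowly with $T$ proves Theorem 1. For the finitely many small horizons, use any rule that ignores the bids. ∎

**Proof of Corollary 1.** The rate $\bar\ell_j$ is continuous and at least $\ell_j$. For fixed $\mu$ and $i$, it is a nonincreasing function of $\Delta_j$ alone. Thus
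$$\bar g=\sum_{j\ne i}\bar\ell_j\,(e_j-e_i)$$
is the gradient of a sum of convex functions of the gaps. It is admissible, and Theorem 1 gives the upper bound.

For the lower bounds, let $S$ contain $i$ and $j$. For $t\ge0$ and $\tau>0$, compare $w$ with
$$w'=w+t\sum_{k\in S}e_k-\tau e_j$$
at the same CTRs. Truthfulness gives $\langle N(w')-N(w),w'-w\rangle\ge0$. Since $\sum_{k\in S}N_k(w')\le T$,
$$\tau N_j(w)+t\Big(T-\sum_{k\in S}N_k(w)\Big)\ \ge\ \tau N_j(w'). \tag{8}$$

*Part 1.* Suppose $R(T)/L\to c_{\rm LR}$ along a subsequence. By Proposition 2, along it $N_j/L\to\ell_j$ for all $j\ne i$, and $o(L)$ rounds are skipped. Take $S=\{1,\dots,m\}$ and $j$ with $\ell_j>0$. Then (8) gives $\ell_j(w)\ge\ell_j(w')$. By (1), this is false for small $t>0$ and sufficiently small $\tau$.

*Part 2.* We may assume $\bar w_j>0$. Take $t=\bar w_j-w_j$ in (8), apply Proposition 2 at $w'$, and let $\tau\to0$.

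*Part 3.* Let $x_0$ be the tied value and $x_1=\min(\mu_i,\mu_j)$, so that $x_0/x_1=\max(b_i,b_j)$. Write $(x,u)$ for the instance with $w_i=x$, $w_j=x-u$ and all else fixed. With $a=2(1-\mu_j)/\mu_j$, expanding (1) gives
$$\ell_j(x,u)\sim ax^2/u^2\qquad(u\to0).$$
Hence $c_{\rm LR}\sim ax_0^2/\Delta$ and $\bar c\sim ax_1^2/\Delta$, which proves the stated equality.

Let $\varphi(x,u)$ be the convex potential of the rule minus $Tx$. It has the subgradient $(-W,-N_j)$, where $W=T-N_i-N_j\ge0$. For small $\Delta<\Delta_0$, convexity gives
$$\varphi(x_0,\Delta)\ge\varphi(x_1,\Delta),\qquad\varphi(x_1,\Delta_0)\ge\varphi(x_0,\Delta_0)-W(x_0,\Delta_0).$$
Therefore
$$\int_\Delta^{\Delta_0}N_j(x_0,u)\,du\ \ge\ \int_\Delta^{\Delta_0}N_j(x_1,u)\,du-W(x_0,\Delta_0). \tag{9}$$

Suppose that $\limsup_TR(T)/L\le c/u$ at $(x_0,u)$ for all $u\le\Delta_0$. Then $W(x_0,\Delta_0)=O(L)$ and $\limsup_TN_j(x_0,u)/L\le c/u^2$. Divide (9) by $L$. Apply Fatou's lemma on the right and its reverse on the left, where the integrand is dominated by its value at $\Delta$. This gives
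$$c/\Delta\ \ge\ (1-o(1))\,ax_1^2/\Delta-O(1)\qquad(\Delta\to0).$$
So $c\ge ax_1^2$, as required.

*Part 4.* Take $S=\{i,j\}$, $\tau=1$ and $t\ge1$. The left side of (8) is at most $C_0tR(T)$, where $C_0$ depends only on the instance. By (1), $\ell_j(w')$ grows quadratically in $t$. Proposition 2 gives $\liminf_TR(T)/L\ge\ell_j(w')/(C_0t)$, and we let $t\to\infty$. ∎

Parts 3 and 4 change only two bids. They apply to any ownership pattern in which ads $i$ and $j$ have the same owner.

## 6 Extensions

**Minimax regret.** Lemma 1 also gives the optimal worst-case rate.

**Theorem 2.** *For all $m,T\ge2$ there is a truthful rule with $R(T)=O(\sqrt{mT}+m\log T)$ at every instance, with a universal constant. It skips at most one round.*

This matches the $\Omega(\sqrt{mT})$ lower bound of Auer et al. (2002) whenever $T\ge m\log^2T$.

*Proof.* Let $H=\lfloor(T-2)/K\rfloor-m$. If $H<1$, always showing ad 1 suffices. Otherwise put
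$$h=H/m,\qquad\sigma=K^{-1/2},\qquad\gamma_r=\sigma h^{1/4}r^{-3/4}.$$
For a table $y$ with $H+1$ columns, define
$$J_{jr}(y)=\min_{k\le r}\Big(\frac{y_{j1}+\dots+y_{jk}}k+\gamma_k\Big).$$

Take one reading of each ad. Then, $H$ times, take a reading of the ad with the largest $J_{jr}$, where $r$ is its current number of readings. Give any spare rounds before the last two to ad 1.

Each row of $J$ is nonincreasing, so the rule selects its $H$ largest entries. This is the prevailing-charge argument of Weber (1992). The numbers $a_j$ of additional readings therefore attain the maximum in
$$F(y)=K\max_{a\in\mathbb Z_{\ge0}^m,\ \sum_ja_j=H}\ \sum_j\sum_{r\le a_j}J_{jr}(y). \tag{10}$$

Since $J_{jr}(y+v)=J_{jr}(y)+v_j$, the function $F$ satisfies the hypotheses of Lemma 1, and $\sum_r\partial_{jr}F=Ka_j$ almost everywhere. Its partial derivatives vanish on unread entries and can be computed from the entries that were read. The rule can thus compute
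$$q_j=\sum_r\rho_{jr}\,\partial_{jr}F(Y),\qquad|q_j|\le T^{-5}\le\frac1{4m}.$$

In round $T-1$, show a uniformly random ad. Let $X_j=1$ if it is ad $j$ and its click is kept, and let $X_j=0$ otherwise. In round $T$, show ad $j$ with probability
$$\frac1{4m}+\frac{X_j}2-q_j.$$
These numbers are nonnegative and sum to at most one. Since $\mathbb EX_j=w_j/m$, identity (2) shows that $N$ equals $\nabla\Phi(w)$ plus a constant vector. The rule is therefore truthful. Appendix C bounds its regret. ∎

**No profile is best everywhere.** Theorem 1 cannot be replaced by a single optimal constant, because skipping rounds can lower the regret at some instances.

Take $m=2$, with coordinates $x=w_i$ and $\Delta=w_i-w_j$. An admissible profile with potential $\psi$ has $\partial_x\psi\le0$, $\partial_\Delta\psi=-g_j$, and regret constant $-(x\partial_x+\Delta\partial_\Delta)\psi$. Let $\bar\psi$ be the potential of $\bar g$. It depends only on $\Delta$.

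First, no admissible profile improves on $\bar c$ somewhere without being worse elsewhere. Suppose its constant is at most $\bar c$ everywhere, and let $E=\psi-\bar\psi$. Then:

- $E$ is nondecreasing along rays from the origin.
- $E$ is nonincreasing in $x$.
- $E$ is nonincreasing in $\Delta$ along the boundary $x=\min(\mu_i,\mu_j+\Delta)$, where $\ell_j=\bar\ell_j$.

From a point $z$, let $z'$ be the boundary point on its ray and $z''$ the boundary point with the same gap. Then $E(z)\le E(z')\le E(z'')\le E(z)$. So $E$ is constant on rays, and the two regret constants agree.

Second, $\bar c$ can be improved somewhere. Take $i=1$ and $\mu$ near $(1/3,2/3)$. Put $p=(1/20-x)_+$ and $q=(\Delta-1/40)_+$. Add $\theta(\mu)p^2q^2$ to $\bar\psi$, where $\theta\ge0$ is a small continuous bump.

On the support of this term, $\ell_2=0$, while $\bar\ell_2$ and $\bar\psi''$ are bounded below by positive constants. The Hessian there has nonnegative diagonal and determinant $2\theta q^2(\bar\psi''-6\theta p^2)\ge0$. The new profile is thus admissible for small $\theta$. Its regret constant is
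$$\bar c+2\theta pq\,(xq-\Delta p),$$
which is below $\bar c$ when $\theta,p>0$ and $q>0$ is small.

## 7 Discussion

Multi-parameter truthfulness preserves the minimax rate but changes the logarithmic constant. The bid cap governs this change: a truthful rule must explore according to bids that could have been submitted, even when the actual bids are much smaller.

**Limits.** Theorem 1 is asymptotic for fixed $m$, concerns continuous profiles, and makes no claim about running time. Theorems 1 and 2 use different rules, and both need the horizon. The payments of Proposition 1 include rare large rebates.

**Open questions.** We do not know whether one rule can give both guarantees. It also remains to characterize the attainable profiles for a known ownership pattern with several advertisers, where weaker constraints link the ads of different owners.

## Appendix A: Readings (proof of Lemma 1)

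**Construction.** Let $\Gamma(y)=\prod_{r=1}^s(\pi\cosh y_r)^{-1}$ on $\mathbb R^s$, and expand
$$\frac{\Gamma(y-z\mathbf 1/10)}{\Gamma(y)}=\prod_{r=1}^s\frac1{\cosh(z/10)-\tanh(y_r)\sinh(z/10)}=\sum_{k\ge0}c_k(y)z^k.$$
For complex $|z|\le4$, each denominator is within $e^{0.4}-1<1/2$ of one. The product therefore has modulus between $(2/3)^s$ and $2^s$, and Cauchy's estimate gives
$$|c_k(y)|\le2^s4^{-k}. \tag{11}$$
Integrating the expansion for real $z$ shows that $\int c_k\Gamma=0$ for $k\ge1$. Also $c_0=1$.

Encode the bits as signs $\xi_1,\dots,\xi_K$, which have mean $u=2w-1$. Let $E_k(\xi)$ be the average of all products of $k$ distinct signs, and set
$$\kappa(\xi,y)=\sum_{k=0}^Kc_k(y)E_k(\xi).$$
By (11), the terms with $k>K$ sum to at most $8^{-s}/3$ on the unit disc. Proposition 3 then gives, for all $\xi\in[-1,1]^K$,
$$|\kappa(\xi,y)|\ge(2/3)^s-8^{-s}/3\ge2^{-s}.$$
The function $\kappa(\cdot,y)$ is real and continuous on this cube and equals one at the origin. It is therefore positive, and $\kappa(\xi,\cdot)\Gamma$ is a probability density.

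Draw $y$ from this density and output
$$Y=\frac12+\frac5s\sum_ry_r,\qquad\rho=\frac{\xi_1\cdots\xi_K\,c_K(y)}{\kappa(\xi,y)}.$$
Then $|\rho|\le4^{-s}\le T^{-6}$.

**The derivative identity.** Define
$$p=\Gamma\sum_{k\le K}c_ku^k,\qquad p^-=\Gamma\sum_{k<K}c_ku^k,\qquad q=\Gamma\sum_{k\ge0}c_ku^k.$$
All three are probability densities. The first is the law of $y$. The second is that law reweighted by $1-\rho$. Under the third, $Y$ is $w$ plus an entry of $Z$.

For Lipschitz $f$, the location family $q$ satisfies
$$\frac{d}{dw}\int f(Y)\,q=\int f'(Y)\,q.$$
Both integrals are power series in $u$ by (11). Comparing the terms of degree below $K$ gives
$$\frac d{dw}\int f(Y)\,p=\int f'(Y)\,p^-=\mathbb E[(1-\rho)f'(Y)].$$
Applying this to each entry of row $j$ proves (2).

**Approximation and convexity.** By (11), $p$ and $p^-$ are within $\tau=4K8^{-s}$ of $q$ in $L^1$. The same holds for their derivatives in $w$. The total variation between the tables is at most $mM\tau\le4mT^{-8}\le T^{-5}$, which proves part 1.

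Since $|\tanh|\le1$, we have $\|\partial_wq\|_1\le K/10$. All three derivatives thus have $L^1$ norm at most $K$.

Compare the Hessian of $\mathbb E_wF(Y)$ with that of the convex function $\mathbb EF(Z+w)$. Differentiate the formulas for their gradients once more, this time through the densities. Each Hessian entry is a sum of $M^2$ integrals of a function bounded by $T$ against a product of $mM$ factors. One factor has $L^1$ norm at most $K$, and the others have norm one.

Replacing the factors one at a time shows that corresponding entries differ by at most
$$M^2\cdot T\cdot mM\cdot K\tau\le2mT^{-5}.$$
The Hessians thus differ by at most $2m^2T^{-5}\le1/(2m)$ in operator norm. Adding $\|w\|_2^2/(4m)$ restores convexity. ∎

## Appendix B: Proofs of Lemmas 2 and 3

**Lemma 2.** Suppose the claim fails along a sequence $\zeta_k\to0$. By compactness, we may assume that $i$ is fixed, that the instances and the pairs $(v_k,\nu_k)$ converge to some $(w,\mu)$, and that the maximizers converge to some $u\in S_i(\mu)$. Then $g(u,\mu)\ne g(w,\mu)$.

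Moving $w$ a fraction $2\|\nu_k-\mu\|/\delta$ of the way to $(\delta/2)e_i$ gives points of $S_i(\nu_k)$ that converge to $w$. Compare the maximizers with these points in (3) and pass to the limit. Dropping $i$ and $\mu$ from the notation, we obtain
$$\psi(u)+\langle g(u),w-u\rangle\ge\psi(w).$$
By convexity, equality holds and $\psi$ is affine on $[u,w]$. Its tangent planes at $u$ and $w$ therefore both support it at both points.

Put $z=g(u)-g(w)$. Taking directional derivatives at $w$ and at $u$ gives, for all $x\in S_i(\mu)$,
$$\langle z,x-w\rangle\le0\le\langle z,x-u\rangle,\qquad\langle z,u-w\rangle=0.$$
Thus $\langle z,x-w\rangle=0$ throughout $S_i(\mu)$. This set has nonempty interior, so $z=0$, a contradiction. ∎

**Lemma 3.** Let $\hat\mu$ be the click frequencies. The Bernstein operator $(\mathcal Bp)(\mu)=\mathbb Ep(\hat\mu)$ preserves the space of polynomials of degree at most $d$ in each variable.

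Markov's polynomial inequality gives $\|\partial_j^2p\|\le4d^4\|p\|$. Replace the coordinates of $\mu$ by those of $\hat\mu$ one at a time. Taylor's formula yields
$$\|\mathcal Bp-p\|\le m\cdot\frac{4d^4\|p\|}{8md^4}=\frac{\|p\|}2.$$
Hence $\mathcal B$ is invertible on this space, with $\|\mathcal B^{-1}\|\le2$. The required estimator is $(\mathcal B^{-1}p)(\hat\mu)$. ∎

## Appendix C: Regret in Theorem 2

The initial, spare and final rounds cost $O(mK)$. By Lemma 1, replacing the table by $Z+w$ changes the regret by at most one.

Let $S_{jr}$ be the sum of the first $r$ entries in row $j$ of $Z$. Then $\mathbb ES_{jr}^4=O(\sigma^4r^2)$. Put $\epsilon_{jr}=J_{jr}-w_j$, and let $i$ be a best ad. Comparing the maximizer in (10) with $He_i$ gives
$$Hw_i-\sum_ja_jw_j\ \le\ \sum_j\sum_{r\le a_j}\epsilon_{jr}\ -\ \sum_{r\le H}\epsilon_{ir}. \tag{12}$$

**First sum.** With $t=\sigma h^{-1/2}$, we have
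$$\epsilon_{jr}\le\gamma_r+t+(S_{jr}/r-t)_+.$$
By concavity, the first two terms sum to at most $4\sigma h^{1/4}\sum_ja_j^{1/4}+Ht\le5\sigma\sqrt{mH}$. For the third,
$$\mathbb E(S_{jr}/r-t)_+=O\big(\min\{\sigma r^{-1/2},\ \sigma^4r^{-2}t^{-3}\}\big).$$
Splitting the sum over $r$ at $h$ gives $O(\sigma\sqrt h)$ per ad, and so $O(\sigma\sqrt{mH})$ in total.

**Second sum.** Let $W_k=2^{-k}\max_{r\le2^{k+1}}|S_{ir}|$. Doob's inequality gives $\mathbb EW_k^4=O(\sigma^44^{-k})$. For every $r$,
$$-\epsilon_{ir}\le\sum_{k\ge0}(W_k-\gamma_{2^{k+1}})_+.$$
Using $(x-\gamma)_+\le\min\{x,\ x^4/\gamma^3\}$ for $x\ge0$, the $k$-th term has expectation
$$O\big(\sigma\min\{2^{-k/2},\ h^{-3/4}2^{k/4}\}\big).$$
These expectations sum to $O(\sigma h^{-1/2})$. The second sum in (12) thus also contributes $O(\sigma\sqrt{mH})$.

Each reading takes $K$ rounds, so the regret is
$$O(K\sigma\sqrt{mH}+mK)=O(\sqrt{mT}+m\log T).\qquad∎$$
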